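# Differentiability of solutions for mixed equilibrium problems with smooth parameter dependence: a threshold in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the solution of a strongly monotone equilibrium problem, and in particular the resolvent of a bifunction, depends on a real parameter when the data are smooth in the parameter only. The bifunction is convex in its second argument and its oscillation in the parameter is $O(\|x-y\|)$. No bound on mixed derivatives is assumed. If the dependence is uniformly of class $C^s$ with $s>2$ and the constraint set has dimension at most two, we prove that the solution lies in $W^{1,2}_{\rm loc}$, and so is differentiable almost everywhere. In $\mathbb R^3$ we construct a $C^1$ monotone bifunction, entire in the parameter, for which the solution is nowhere differentiable. Its $k$th derivatives in the parameter can be kept below any positive $M_k$ with $M_k^{1/k}\to\infty$, whereas exponential bounds force a locally Lipschitz solution. The planar theorem fails for $s=2$.

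*MSC:* 47H05; 49J40; 90C31

*Keywords:* Mixed equilibrium problem; Resolvent; Yosida approximation; Sensitivity analysis; Nowhere differentiable solution

## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [6] provide a common framework for minimization, saddle point problems and variational inequalities. A standard route to their sensitivity analysis is to pass to a fixed point equation. Dafermos [8] did this for variational inequalities. Moudafi [15] and Huang, Lan and Cho [11] did it for mixed equilibrium problems, using the resolvent $J_\rho^{F(\cdot,\cdot,\lambda)}$ that defines the Yosida approximation of a bifunction. The regularity of this resolvent in $\lambda$ then appears as a hypothesis (see [11, Theorem 4.2]). The differentiability results of Adly and Rockafellar [1] and of Bolte, Pauwels and Silveti-Falls [7] also rest on regularity assumptions for the resolvent. It is natural to ask what can be deduced from the values of the data alone. If they are very smooth in $\lambda$, must the resolvent be differentiable for at least one $\lambda$?

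Another line of work estimates the solution directly from these values (see, for example, [2–5]). Under strong monotonicity, a bound $C|\lambda-\lambda'|\,\|x-y\|^\theta$ on the increment of the bifunction gives the Hölder exponent $1/(2-\theta)$. For $\theta<1$ this says nothing about differentiability, or about the length of the solution path.

In this paper, we show that the answer depends on the dimension. For strongly monotone bifunctions that are convex in the second argument and $s$-smooth in the parameter (Definition 2.2) with $s>2$, the solution has a locally square integrable derivative on constraint sets of dimension at most two (Theorem 4.2). In $\mathbb R^3$ it can be nowhere differentiable, even for entire dependence on the parameter (Theorem 3.1). This cannot happen, in any Hilbert space, when the parameter enters only through a potential (Theorem 4.3). To our knowledge, Theorems 3.1 and 4.2 are new. The construction adds finer and finer helices to a curve, a device due to Nash [16]. A related accumulation of signed area occurs in the irregular curves in the Heisenberg group studied by Kozhevnikov [13].

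## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $E$, and let $\Phi:K\times K\times\mathbb R\to\mathbb R$. For each $\lambda\in\mathbb R$ we consider the following problem:

Find $x\in K$ such that
$$\Phi(x,y,\lambda)\ge0,\quad\forall y\in K. \tag{2.1}$$

(1) If $\Phi=\rho F(x,y,\lambda)+\langle x-z,\eta(y,x,\lambda)\rangle$ with $\rho>0$ and $z\in E$, then (2.1) defines the resolvent $J_\rho^{F(\cdot,\cdot,\lambda)}(z)$ of [11]. The associated regularized operator is $\rho^{-1}(z-J_\rho^{F(\cdot,\cdot,\lambda)}(z))$.

(2) If $\Phi=F(x,y,\lambda)+\langle S(x,\lambda),y-x\rangle$, then (2.1) is a mixed equilibrium problem as in [15].

(3) If $\Phi=\Phi_0(x,y)+\psi(y,\lambda)-\psi(x,\lambda)$, we say that *the parameter enters through a potential*. This covers parametric convex minimization and proximal mappings.

**Definition 2.1.** $\Phi$ is said to be *admissible* if $\Phi(x,x,\lambda)=0$, each $\Phi(x,\cdot,\lambda)$ is convex, (2.1) has a solution for every $\lambda$, and there is $\delta>0$ such that
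$$\Phi(x,y,\lambda)+\Phi(y,x,\lambda)\le-\delta\|x-y\|^2,\quad\forall x,y\in K,\ \lambda\in\mathbb R.$$
The solution is then unique, and we denote it by $x(\lambda)$.

**Definition 2.2.** Let $s=k+\alpha$, where $k\ge1$ is an integer and $0<\alpha\le1$. Then $\Phi$ is said to be *$s$-smooth in the parameter* if each $\Phi(x,y,\cdot)$ is of class $C^k$ and, for each bounded $B\subset K$, there are constants $L,M$ such that
$$|\Phi(x,y,\lambda)-\Phi(x,y,\lambda')|\le L\|x-y\|, \tag{2.2}$$
$$|\partial_\lambda^k\Phi(x,y,\lambda)-\partial_\lambda^k\Phi(x,y,\lambda')|\le M|\lambda-\lambda'|^\alpha \tag{2.3}$$
whenever $x,y\in B$ and $|\lambda-\lambda'|\le1$.

**Remark 2.1.** There is no factor $|\lambda-\lambda'|$ in (2.2) and no factor $\|x-y\|$ in (2.3). Condition (2.2) is mild. Since bounded convex functions are Lipschitz on smaller balls, it holds for any bifunction on $E\times E$ that vanishes on the diagonal, is convex in $y$, and is bounded on bounded sets uniformly in $\lambda$.

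We need the following lemmas. The first two are classical (see [9,12]).

**Lemma 2.1.** *If $\Phi$ is $s$-smooth in the parameter and $B\subset K$ is bounded, then*
$$|\partial_\lambda^j\Phi(x,y,\lambda)|\le C\|x-y\|^{1-j/s},\quad x,y\in B,\ \lambda\in\mathbb R,\ 1\le j\le k,$$
*where $C$ depends only on $s,L,M$ and $\operatorname{diam}B$.*

**Proof.** Let $0<\ell\le1$. The Taylor polynomial of degree $k$ of $u\mapsto\Phi(x,y,\lambda+u)-\Phi(x,y,\lambda)$ is bounded on $[0,\ell]$ by $L\|x-y\|+M\ell^s$. Its $j$th coefficient is therefore at most $C\ell^{-j}(L\|x-y\|+M\ell^s)$ in absolute value. For $x\ne y$, take $\ell=\min\{1,\|x-y\|^{1/s}\}$. For $x=y$, use (2.2). □

**Lemma 2.2.** *If $f\in C^2(\mathbb R)$, $f\ge0$ and $|f''|\le m$, then $(f')^2\le2mf$.*

**Proof.** For each $\lambda$, the polynomial $f(\lambda)+f'(\lambda)u+mu^2/2$ is nonnegative for all $u$. □

**Lemma 2.3.** *Let $\Phi$ be admissible, $p=x(\lambda)$ and $q=x(\lambda')$. Then*
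$$\Phi(p,q,\lambda')\le-\delta\|p-q\|^2,\qquad \delta\|p-q\|^2\le\Phi(p,q,\lambda)-\Phi(p,q,\lambda'). \tag{2.4}$$
*If (2.2) holds on bounded sets, then $x(\cdot)$ is locally bounded.*

**Proof.** The first inequality follows from $\Phi(q,p,\lambda')\ge0$, and the second then follows from $\Phi(p,q,\lambda)\ge0$. Suppose that $|\lambda-\lambda'|\le1$ and $d=\|p-q\|>1$, and put $y=p+(q-p)/d$. Convexity gives $\Phi(p,y,\lambda')\le-\delta d$, while $\Phi(p,y,\lambda)\ge0$. Hence $\delta d\le L$, where $L$ corresponds to the unit ball about $p$. □

For a nonempty compact set $Q\subset\mathbb R^2$, let $\mathcal A(Q)$ be the area of $\operatorname{conv}(Q\cup\{0\})$, and let $\Delta(Q)=\max_{\xi,\xi'\in Q}|\det(\xi,\xi')|$.

**Lemma 2.4.** *Let $\varepsilon\ge0$.*

(i) $\Delta(Q)/2\le\mathcal A(Q)\le4\Delta(Q)$.

(ii) *If $Q_1,Q_2\subset Q$ are compact and $\det(\xi,\xi')\ge-\varepsilon$ on $Q_1\times Q_2$, then*
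$$\mathcal A(Q_1)+\mathcal A(Q_2)\le\mathcal A(Q)+4\varepsilon.$$

(iii) *Let $X$ be compact, and let $P,P':X\to\mathbb R^2$ be continuous. If $|\det(Pu,Pv)-\det(P'u,P'v)|\le\varepsilon$ for all $u,v\in X$, then*
$$\mathcal A(P'X)\le\mathcal A(PX)+28\varepsilon.$$

**Proof.** (i) The case $\Delta(Q)=0$ is trivial. Otherwise a maximizing pair is a basis in which all points of $Q$ have coordinates in $[-1,1]$. This gives the upper bound, and the triangle spanned by the pair gives the lower bound.

(ii) By bilinearity, the hypothesis extends to the sets $\operatorname{conv}(Q_j\cup\{0\})$. On their intersection we have $|\det|\le\varepsilon$, so the intersection has area at most $4\varepsilon$ by (i).

(iii) Let $\Delta=\Delta(P'X)=\det(P'u,P'v)$. By (i) we may assume that $\Delta>\varepsilon$. Put
$$T\xi=\Delta^{-1}\big(\det(\xi,Pv),\det(Pu,\xi)\big),$$
and define $T'$ in the same way from $P'$. Then $\det T'=1/\Delta$ and $|\det T|\le(\Delta+\varepsilon)/\Delta^2$. Moreover, $TPX\subset[-2,2]^2$, and $T'P'$ differs from $TP$ by at most $\varepsilon/\Delta$ in each coordinate. Adding the square $[-\varepsilon/\Delta,\varepsilon/\Delta]^2$ to a convex subset of $[-2,2]^2$ increases its area by at most $20\varepsilon/\Delta$. Hence
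$$\mathcal A(P'X)\le(1+\varepsilon/\Delta)\mathcal A(PX)+20\varepsilon.$$
Finally, $\mathcal A(PX)\le8\Delta$ by (i). □

## 3. Existence of nowhere differentiable solutions

We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $w\cdot w'=\operatorname{Re}(\bar ww')$. A function of $(x,y,\lambda)$ is called *skew* if it changes sign when $x$ and $y$ are exchanged. Every skew bifunction is monotone.

**Theorem 3.1.** *Let $M_k>0$ for $k\ge1$, with $M_k^{1/k}\to\infty$. There exist $a\in\mathbb R^3$ and $F\in C^1(\mathbb R^3\times\mathbb R^3\times\mathbb R)$ with the following properties.*

(i) *$F$ is skew and convex in its second argument.*

(ii) *Each $F(x,y,\cdot)$ extends to an entire function, and for all $x,y$, all real $\lambda,\lambda'$ and all $k\ge1$,*
$$|F(x,y,\lambda)-F(x,y,\lambda')|\le\|x-y\|,\qquad|\partial_\lambda^kF(x,y,\lambda)|\le M_k.$$

(iii) *The problem*
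$$F(x,y,\lambda)+\langle x-\lambda a,y-x\rangle\ge0,\quad\forall y\in\mathbb R^3, \tag{3.1}$$
*has a unique solution $x(\lambda)$, and*
$$\limsup_{h\to0}\frac{\|x(\lambda+h)-x(\lambda)\|}{|h|}=\infty,\quad\forall\lambda\in\mathbb R.$$

**Proof.** We may assume that $M_k\le k^{k/2}$, so that the derivative bounds imply the entire extension. Write $x=(t,w)$ and $y=(t',w')$, and let $\xi=(\zeta,\upsilon)$ denote a direction in $\mathbb R\times\mathbb C$.

*Step 1. The induction hypotheses.* Let $\varepsilon>0$ be a small absolute constant, to be fixed in Step 3. Put
$$q=\sqrt{1+\varepsilon^2/2},\quad V_n=\varepsilon q^n,\quad\Gamma=\frac{\varepsilon}{q-1},\quad\delta_0=\frac1{16(1+\Gamma^2)}.$$
We shall choose radii $r_n>0$, $n\ge0$, and set
$$\omega_n=\frac{V_n}{r_n},\quad\gamma_n(t)=\sum_{j<n}r_je^{i\omega_jt},\quad p_n(t)=(t,\gamma_n(t)),\quad v_n(x)=w-\gamma_n(t).$$
We shall also construct smooth skew functions $\Phi_n$ whose derivatives of each order $\ge2$ are bounded. Let $A_n(x,\lambda)$ be the linear form $D_y\Phi_n(x,x,\lambda)$. We require the following.

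(a) $D_y^2\Phi_n[\xi,\xi]\ge\delta_0(1+2^{-n})\|\xi\|^2$ everywhere.

(b) There is $d_n>0$ such that $A_n(x,t)=v_n\cdot dv_n$ whenever $x=(t,w)$ and $|v_n(x)|<d_n$.

(c) $-\partial_\lambda A_n(p_n(t),t)=e_n(t)\,dt+b_n(t)\cdot dv_n$, where $e_n\ge q^{2n}$ and $|b_n|\le V_n$.

These hold for $\Phi_0=\frac12(\|y\|^2-\|x\|^2)-\lambda(t'-t)$, with $e_0=1$ and $b_0=0$. For every $n$, the function $b_n$ is smooth and has bounded derivatives.

Since $\Phi_n$ is skew, $D_xD_y\Phi_n[\xi,\xi]=0$ on the diagonal, so that $D_y^2\Phi_n[\xi,\xi]=(D_xA_n[\xi])\xi$ there. Put $\nu=dv_n[\xi]=\upsilon-\gamma_n'(t)\zeta$. Differentiating (b) and using (c), we obtain
$$D_y^2\Phi_n(p_n(t),p_n(t),t)[\xi,\xi]=e_n(t)\zeta^2+\zeta\,b_n(t)\cdot\nu+|\nu|^2. \tag{3.2}$$
Since $|\gamma_n'|\le\Gamma q^n$, we also have
$$q^{2n}\zeta^2+|\nu|^2\ge8\delta_0\|\xi\|^2. \tag{3.3}$$

*Step 2. The perturbation.* Fix the following smooth functions:

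- $\chi:\mathbb C\to\mathbb C$, with $\chi(w)=w$ for $|w|\le3$ and $\chi(w)=0$ for $|w|\ge4$;
- a convex $f:\mathbb C\to\mathbb R$, with bounded derivatives of each positive order, such that $f=0$ for $|w|\le2$ and $D^2f\ge I$ for $3\le|w|\le4$;
- an even $\kappa:\mathbb R^3\to[0,1]$, supported in the unit ball, with $\kappa(0)=1$;
- $\theta(u)=(\sin u)/u$ and $\sigma(u)=\theta(u)\sin u$.

Note that $\theta(0)=\sigma'(0)=1$ and $\theta'(0)=\sigma(0)=0$. Also $|\theta^{(k)}|\le1$, $|\sigma^{(k)}|\le2^k$, and $\theta,\sigma'\to0$ at infinity.

Suppose that $\Phi_n$ is given, and drop the index $n$ from $V,r,\gamma,v,b$. We shall choose $d$ small, $\beta$ small, $N$ large and $r$ small, in this order. Put
$$X=\chi(v(x)/r),\quad Y=\chi(v(y)/r),\quad\phi(t)=e^{iVt/r},\quad\bar t=(t+t')/2.$$
Define $\Phi_{n+1}=\Phi_n+P$, where $P=P_1+P_2+P_3$ and
$$\begin{aligned}
P_1&=\beta r\,\big[f(v(y)/r)-f(v(x)/r)\big],\\
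P_2&=r^2\,\kappa\Big(\frac{y-x}d\Big)\,\theta(N(\bar t-\lambda))\,\big[\phi(t)\cdot X-\phi(t')\cdot Y\big],\\
P_3&=\frac rN\,\kappa\Big(\frac{y-x}d\Big)\,\sigma(N(\bar t-\lambda))\,\big[V(iX)\cdot Y-b(\bar t)\cdot(Y-X)\big].
\end{aligned}$$
Each term is skew and has bounded derivatives of each positive order. The term $P_2$ moves the solution onto a helix of radius $r$. The area term $(iX)\cdot Y$ in $P_3$ increases $e_n$, which makes room for a faster helix at the next stage. The term $P_1$ compensates for the cutoff $\chi$.

Below, $C$ depends only on the earlier stages and on $d$. The symbol $O(r)$ denotes a quantity bounded by $r$ times a constant independent of $r,x,y,\lambda$. We have
$$\|DP\|\le C\beta+C/N+O(r),\qquad|\partial_\lambda^kP|\le Cr(2N)^k\quad(k\ge1).$$
Since $\inf_kM_k(2N)^{-k}>0$, we can arrange that
$$\|DP\|\le\delta_02^{-n-2},\qquad|\partial_\lambda^kP|\le\delta_02^{-n-1}M_k\quad(k\ge1). \tag{3.4}$$
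We also require $r\le2^{-n}$, $2r<d_n$, $4r\le d$ and, for $n\ge1$, $\omega_n\ge2\omega_{n-1}$.

*Step 3. Verification of (a).* Put $\nu=\upsilon-\gamma'(t')\zeta$ and
$$R=\{3r\le|v(y)|\le4r\},\qquad\Omega=\{\|y-x\|\le d,\ |v(y)|\le4r\}.$$
In the direction $\xi$, the first and second derivatives of $v(y)$ are $\nu$ and $-\gamma''(t')\zeta^2$. Hence
$$D_y^2P_1[\xi,\xi]\ge(\beta/r)1_R|\nu|^2-C\beta\|\xi\|^2.$$
In $D_y^2P_2$, every term is $O(r)$ unless both derivatives fall on $\phi(t')\cdot Y$, and the term containing $\gamma''$ is also $O(r)$. Thus, with an absolute constant $C_0$,
$$|D_y^2P_2[\xi,\xi]|\le C_0|\theta|1_\Omega(V^2\zeta^2+V|\zeta||\nu|)+C_01_R|\nu|^2+O(r)\|\xi\|^2.$$
In $P_3$, the coefficient $ViX-b$ of $Y$ is at most an absolute multiple of $V$. The terms with no derivative on $Y$ are $O(r)$. Those with one derivative on $Y$ and one on $\kappa$ or $b$, and the term containing $\gamma''$, are at most $C/N$. The two remaining terms give
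$$|D_y^2P_3[\xi,\xi]|\le C_0|\sigma'|1_\Omega V|\zeta||\nu|+\frac{C_0V}{Nr}1_R|\nu|^2+(C/N+O(r))\|\xi\|^2.$$
Here $\theta$ and $\sigma'$ are evaluated at $N(\bar t-\lambda)$. We now fix $\varepsilon$ so that $(3C_0+1)(\varepsilon^2+\varepsilon/2)\le1/2$.

If $N$ is large and then $r$ is small, we have $\beta/r\ge C_0+C_0V/(Nr)$, and the terms containing $1_R$ have a nonnegative sum. Let $\Omega'=\Omega\cap\{|\bar t-\lambda|\le d\}$. On $\Omega\setminus\Omega'$, the quantity $|\theta|+|\sigma'|$ tends uniformly to zero as $N\to\infty$. Thus our choices can be made so that
$$D_y^2P[\xi,\xi]\ge-3C_01_{\Omega'}(V^2\zeta^2+V|\zeta||\nu|)-\delta_02^{-n-1}\|\xi\|^2. \tag{3.5}$$
Outside $\Omega'$, this proves (a) for $\Phi_{n+1}$.

On $\Omega'$, the point $(x,y,\lambda)$ is within $5d$ of $(p_n(t'),p_n(t'),t')$. We choose $d$ so that $D_y^2\Phi_n$ varies by at most $\delta_0$ over this distance. By (3.2), (3.5), the choice of $\varepsilon$ and (3.3), we obtain on $\Omega'$
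$$D_y^2\Phi_{n+1}[\xi,\xi]\ge\tfrac12(q^{2n}\zeta^2+|\nu|^2)-2\delta_0\|\xi\|^2\ge2\delta_0\|\xi\|^2.$$
This proves (a).

*Step 4. Verification of (b) and (c).* For $|v(x)|<2r$, differentiation at $y=x$ gives
$$A_{n+1}=A_n-\theta(N(t-\lambda))\,d(r\phi\cdot v)+\frac{\sigma(N(t-\lambda))}N\Big(\frac Vr\,iv-b\Big)\cdot dv. \tag{3.6}$$
Since $v_{n+1}=v-r\phi$, at $\lambda=t$ this becomes
$$A_{n+1}(x,t)=d\big(\tfrac12|v|^2-r\phi\cdot v\big)=d\big(\tfrac12|v_{n+1}|^2\big).$$
Hence (b) holds with $d_{n+1}=r$.

Next, differentiate (3.6) in $\lambda$ at $x=p_{n+1}(t)$ and $\lambda=t$, where $v=r\phi$. Using (c) for $A_n$ and $dv=dv_{n+1}+Vi\phi\,dt$, we get
$$\begin{aligned}
-\partial_\lambda A_{n+1}&=e_n\,dt+b\cdot dv+(Vi\phi-b)\cdot dv+O(r)\\
&=(e_n+V^2)\,dt+Vi\phi\cdot dv_{n+1}+O(r).
\end{aligned}$$
Now $e_n+V^2\ge(1+\varepsilon^2)q^{2n}>q^{2n+2}$ and $V<V_{n+1}$. So (c) holds if $r$ is small, and the induction is complete.

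*Step 5. Passage to the limit.* The perturbations vanish on the diagonal. By (3.4), $\Phi_n$ therefore converges in $C^1_{\rm loc}$ to a skew function $\Phi_\infty$. Put $a=(1/\delta_0,0)$ and
$$F=\delta_0^{-1}\Phi_\infty-\tfrac12(\|y\|^2-\|x\|^2)+\lambda\langle a,y-x\rangle.$$
Property (i) follows from (a). The part of $F$ that depends on $\lambda$ is $\delta_0^{-1}(\Phi_\infty-\Phi_0)$, so (ii) follows from (3.4).

Let $\gamma(\lambda)=\sum_{n\ge0}r_ne^{i\omega_n\lambda}$ and $p=(\lambda,\gamma(\lambda))$. By (b), $A_n(p_n(\lambda),\lambda)=0$, and so $D_y\Phi_\infty(p,p,\lambda)=0$. The convex function $F(p,\cdot,\lambda)+\langle p-\lambda a,\cdot-p\rangle$ thus vanishes at $p$ together with its gradient. Hence $p$ solves (3.1), and it is the only solution by strong monotonicity.

We finish with the standard argument for lacunary series. Choose a Schwartz function $g$ such that $\int g(u)e^{i\omega u}du$ equals $1$ at $\omega=1$ and vanishes for $\omega\notin(1/2,2)$. Then
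$$r_ne^{i\omega_n\lambda}=\int\big[\gamma(\lambda+u/\omega_n)-\gamma(\lambda)\big]g(u)\,du.$$
Suppose that the upper limit in (iii) is finite at $\lambda$. Since $\gamma$ is bounded, there is then a constant $c$ with $|\gamma(\lambda+h)-\gamma(\lambda)|\le c|h|$ for all $h$. It follows that $r_n\omega_n=\varepsilon q^n$ is bounded, a contradiction. □

**Remark 3.1.** The bifunction in (3.1) is admissible and $s$-smooth in the parameter for every $s>1$. Put $\widetilde F=F-\lambda\langle a,y-x\rangle$ and $\eta(y,x)=y-x$. Then $x(\lambda)=J_1^{\widetilde F(\cdot,\cdot,\lambda)}(0)$, so this resolvent and its regularized operator are nowhere differentiable in $\lambda$. Also, $(x(\lambda),x(\lambda))$ is the unique saddle point of the strongly concave–convex $C^1$ function $\Phi_\infty(\cdot,\cdot,\lambda)$. Composing $F$ with an orthogonal projection transfers the example to any Hilbert space of dimension at least three.

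**Remark 3.2.** Problem (3.1) is the problem of [11] with $g=I$, $T=\{0\}$, $N(u,v,\mu)=v$, $S(x,\mu)=x-\mu a$, $\eta(y,x,\mu)=y-x$ and $\mu=\lambda$. For $\rho=1$, its Wiener–Hopf mapping has contraction constant zero. Thus the Lipschitz conclusions of [11, Section 4] do require a hypothesis on the resolvent. Uniform Lipschitz continuity of $F$ in $\lambda$ is not enough, even together with analyticity.

## 4. Sensitivity analysis

We now turn to positive results. After a translation, it suffices to work with $\lambda\in[0,1]$. By Lemma 2.3 there is a bounded convex set $B\subset K$ containing $x([0,1])$. In the proofs, $C$ depends only on $\delta,s,L,M$ and $\operatorname{diam}B$.

The first result combines the argument of [2,3,5] with classical interpolation.

**Theorem 4.1.** *Let $\Phi$ be admissible and $s$-smooth in the parameter. Then $x(\cdot)$ is locally Hölder continuous with exponent $s/(s+1)$. Suppose in addition that $\Phi$ is $C^\infty$ in $\lambda$ and that, for each bounded $B\subset K$, the numbers $M_k=\sup_{B\times B\times\mathbb R}|\partial_\lambda^k\Phi|$ satisfy $\liminf M_k^{1/k}<\infty$. Then $x(\cdot)$ is locally Lipschitz continuous.*

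**Proof.** Let $p=x(\lambda)$, $q=x(\lambda')$, $d=\|p-q\|$ and $f=\Phi(p,q,\cdot)$. By (2.4),
$$\delta d^2\le|\lambda-\lambda'|\,\|f'\|_\infty.$$
Lemma 2.1 gives $\|f'\|_\infty\le Cd^{1-1/s}$, which proves the first assertion.

For the second, write $f=f_1+f_2$, where $f_1(\lambda)=\int_0^1f(\lambda+u)\,du$. Then $|f_1'|\le Ld$, $|f_2|\le Ld$ and $|f_2^{(k)}|\le2M_k$. Kolmogorov's inequality [12] states that
$$\|f_2'\|_\infty\le\frac\pi2\|f_2\|_\infty^{1-1/k}\|f_2^{(k)}\|_\infty^{1/k}.$$
Letting $k\to\infty$ along a subsequence, we get $\|f'\|_\infty\le(1+\frac\pi2\liminf M_k^{1/k})Ld$. □

Thus the growth condition on $M_k$ in Theorem 3.1 cannot be weakened. The next theorem shows that the dimension cannot be lowered either. We shall use the following criterion. If $x(\cdot)$ is continuous and
$$\sup_n\ 2^n\sum_{j=0}^{2^n-1}\big\|x((j+1)2^{-n})-x(j2^{-n})\big\|^2\le C, \tag{4.1}$$
then $x(\cdot)$ is absolutely continuous on $[0,1]$ and $\int_0^1\|x'\|^2\le C$. Indeed, its piecewise affine interpolants converge uniformly and are bounded in $W^{1,2}$.

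**Theorem 4.2.** *Let $\Phi$ be admissible and $s$-smooth in the parameter, with $s>2$. If $\dim K\le2$, then $x(\cdot)\in W^{1,2}_{\rm loc}$. In particular, the solution path has locally finite length and is differentiable almost everywhere.*

**Proof.** Let $I\subset[0,1]$ be a closed dyadic interval of length $h$ with left endpoint $\lambda_I$, and let $K_I=\operatorname{conv}x(I)$. Put $\vartheta=(s-2)/(2s+2)>0$. By Theorem 4.1 and Lemma 2.1,
$$|\partial_\lambda^2\Phi|\le m:=Ch^{2\vartheta}\quad\text{on }K_I\times K_I\times\mathbb R. \tag{4.2}$$
For $p\in x(I)$ and $y\in K_I$, define
$$c_I(p,y)=-\partial_\lambda\Phi(p,y,\lambda_I),\qquad b_I=\sup|c_I|,\qquad\varepsilon_I=\sqrt{8mh(b_I+mh)}.$$
Note that $b_I\le C$ and $mh\le\varepsilon_I\le C$. In this proof the constants implied by $O(\cdot)$ are absolute.

*Step 1. The function $c_I$ is almost skew and almost affine.* For $p\in x(I)$ and $y\in K_I$, the oscillation of $\Phi(p,y,\cdot)$ on $I$ is at most $H=h(b_I+mh)$. Since $p$ solves (2.1) at some point of $I$, we have $\Phi(p,y,\lambda_I)\ge-H$. By (2.4), $\Phi(p,y,\lambda_I)\le H$ for $y\in x(I)$, and by convexity this holds for all $y\in K_I$.

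Let $p,q\in x(I)$, and let $\sum\theta_jy_j$ be a convex combination of points of $K_I$. The functions
$$-\Phi(p,q,\cdot)-\Phi(q,p,\cdot)\qquad\text{and}\qquad\sum\theta_j\Phi(p,y_j,\cdot)-\Phi\Big(p,\sum\theta_jy_j,\cdot\Big)$$
are nonnegative on $\mathbb R$. They are at most $2H$ at $\lambda_I$, and their second derivatives are bounded by $2m$. Lemma 2.2 gives
$$|c_I(p,q)+c_I(q,p)|\le\varepsilon_I,\qquad\Big|\sum\theta_jc_I(p,y_j)-c_I\Big(p,\sum\theta_jy_j\Big)\Big|\le\varepsilon_I. \tag{4.3}$$

*Step 2. The function $c_I$ is almost a determinant.* Choose vertices $p_j\in x(I)$ of a simplex of maximal volume in the affine hull of $K_I$. There are at most three of them. By maximality, the barycentric coordinates satisfy $|\beta_j(y)|\le1$ on $K_I$. We have
$$y+\sum\beta_j^-(y)p_j=\sum\beta_j^+(y)p_j,$$
and both sides have the same total weight, which lies in $[1,3]$. Dividing by this weight and applying (4.3) to both sides, we obtain
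$$c_I(p,y)=\sum_j\beta_j(y)c_I(p,p_j)+O(\varepsilon_I).$$
Now replace $c_I(p,p_j)$ by $-c_I(p_j,p)$, using (4.3), and expand again. This gives
$$c_I(p,y)=\sum_{i,j}\beta_i(p)\beta_j(y)\,\frac{c_I(p_i,p_j)-c_I(p_j,p_i)}2+O(\varepsilon_I).$$
A skew matrix of order at most three has rank at most two; this is where the dimension is essential. Hence there is an affine map $P_I:K_I\to\mathbb R^2$ such that
$$c_I(p,y)=\det(P_Ip,P_Iy)+O(\varepsilon_I),\quad p\in x(I),\ y\in K_I. \tag{4.4}$$

Put $a_I=\mathcal A(P_Ix(I))$. Lemma 2.4(i) gives $a_I\le C$ and $b_I\le2a_I+O(\varepsilon_I)$. Therefore $\varepsilon_I^2\le Ch^{1+2\vartheta}(a_I+h+\varepsilon_I)$, and so
$$\varepsilon_I\le Ch^{\vartheta}(a_I+h). \tag{4.5}$$

*Step 3. The areas are almost superadditive.* For $\lambda<\lambda'$ in $I$, it follows from (2.4), (4.2) and (4.4) that
$$\delta\,\frac{\|x(\lambda)-x(\lambda')\|^2}{\lambda'-\lambda}\le\det(P_Ix(\lambda),P_Ix(\lambda'))+O(\varepsilon_I). \tag{4.6}$$
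Let $I'$ and $I''$ be the left and right halves of $I$. The left side of (4.6) is nonnegative, so Lemma 2.4(ii) yields
$$\mathcal A(P_Ix(I'))+\mathcal A(P_Ix(I''))\le a_I+O(\varepsilon_I).$$
For $J\in\{I',I''\}$, (4.2) gives $|c_I-c_J|\le mh\le\varepsilon_I$ on $x(J)\times x(J)$. By (4.4) and Lemma 2.4(iii),
$$a_J\le\mathcal A(P_Ix(J))+O(\varepsilon_I+\varepsilon_J).$$
Consequently,
$$a_{I'}+a_{I''}\le a_I+O(\varepsilon_I+\varepsilon_{I'}+\varepsilon_{I''}). \tag{4.7}$$

*Step 4. Summation.* Let $\Sigma_n=1+\sum_{|I|=2^{-n}}a_I$. From (4.5) and (4.7),
$$\Sigma_{n+1}\le\Sigma_n+C2^{-n\vartheta}(\Sigma_n+\Sigma_{n+1}).$$
Let $n_0$ be the first index with $C2^{-n_0\vartheta}\le1/2$. For $n\ge n_0$ we get $\Sigma_{n+1}\le(1+4C2^{-n\vartheta})\Sigma_n$, and the product of these factors converges. Since $a_I\le C$, the sums with $n\le n_0$ are also bounded. Thus $\sup_n\Sigma_n\le C$.

Finally, apply (4.6) to the endpoints of $I$. By Lemma 2.4(i) and (4.5), its right side is at most $C(a_I+h)$. Summing over $I$ gives (4.1). □

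When the parameter enters through a potential, the dimension plays no role. The proof is a discrete form of the familiar envelope argument (cf. [14]).

**Theorem 4.3.** *Let $E$ be any Hilbert space, and let $\Phi$ be admissible and $2$-smooth in the parameter. If the parameter enters through a potential, then $x(\cdot)\in W^{1,2}_{\rm loc}$.*

**Proof.** Put $G(y,\lambda)=\partial_\lambda\Phi(x(0),y,\lambda)$. Then $\partial_\lambda\Phi(x,y,\lambda)=G(y,\lambda)-G(x,\lambda)$. On $B$, the function $G$ is bounded and $M$-Lipschitz in $\lambda$. For $0\le\lambda<\lambda'\le1$, (2.4) gives
$$\delta\,\frac{\|x(\lambda)-x(\lambda')\|^2}{\lambda'-\lambda}\le G(x(\lambda),\lambda)-G(x(\lambda'),\lambda')+M(\lambda'-\lambda).$$
The right side telescopes over any partition of $[0,1]$, which proves (4.1). □

These theorems apply to the resolvent of [11] as follows.

**Theorem 4.4.** *Let $F$ be monotone, zero on the diagonal and $s$-smooth in the parameter. Let $\eta$ be skew and satisfy*
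$$\langle x-y,\eta(x,y,\lambda)\rangle\ge\delta\|x-y\|^2,\qquad\|\eta(x,y,\lambda)\|\le\tau\|x-y\|.$$
*Suppose that $\eta$ is $C^k$ in $\lambda$ and satisfies (2.3) in norm on bounded sets. Fix $z\in E$ and $\rho>0$. Assume that $\rho F(x,y,\lambda)+\langle x-z,\eta(y,x,\lambda)\rangle$ is convex in $y$, and that $J_\rho^{F(\cdot,\cdot,\lambda)}(z)$ exists for all $\lambda$.*

*Then $\lambda\mapsto J_\rho^{F(\cdot,\cdot,\lambda)}(z)$ is locally Hölder continuous with exponent $s/(s+1)$. If $s>2$ and $\dim K\le2$, it belongs to $W^{1,2}_{\rm loc}$.*

**Proof.** For the bifunction $\Phi$ in case (1) of Section 2,
$$\Phi(x,y,\lambda)+\Phi(y,x,\lambda)\le-\langle x-y,\eta(x,y,\lambda)\rangle\le-\delta\|x-y\|^2.$$
The bound $\|\eta\|\le\tau\|x-y\|$ gives (2.2) for the term containing $\eta$. Hence Theorems 4.1 and 4.2 apply. □

We end by showing that the exponents are sharp.

**Example 4.1.** Theorem 4.2 fails for $s=2$, even when $K=\mathbb R$. Let $\chi$ be smooth and odd, with $\chi(u)=u$ for $|u|\le1$ and $\chi(u)=0$ for $|u|\ge2$. Put
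$$\Phi(x,y,\lambda)=x(y-x)+\frac{y^2-x^2}2-\varepsilon\sum_{n\ge0}4^{-n}\cos(2^n\lambda)\,\chi(2^n(y-x)).$$
At each point, at most one of the numbers $\chi''(2^n(y-x))$ is nonzero. So $\Phi$ is convex in $y$ for small $\varepsilon>0$, and it is strongly monotone with $\delta=1$. The inequality $|\chi(u)|\le C|u|1_{|u|<2}$ gives (2.2) and $|\partial_\lambda^2\Phi|\le4C\varepsilon$. The solution is
$$x(\lambda)=\frac\varepsilon2\sum_{n\ge0}2^{-n}\cos(2^n\lambda),$$
which is nowhere differentiable by Hardy's theorem [10].

**Example 4.2.** Let $s\ge2$. We show that the exponents $s/(s+1)$ and $2$ cannot be increased in the a priori estimates of Theorems 4.1–4.3.

Let $V$ be large, $r=V^{-s}$ and $K=\mathbb R\times[0,r]$. Fill each component of $\{\lambda:\cos V\lambda\ge1/2\}$ with as many triangular teeth as possible, each of height $r$, rising with slope $V$ and falling with slope $-1/V$. Let $w$ be the resulting function, extended by zero. Put $p(\lambda)=(\lambda,w(\lambda))$ and $b(\lambda)=(20\lambda,\sin V\lambda)$. We claim that
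$$\int_\mu^\lambda\langle b(u)-b(\mu),p'(u)\rangle\,du\ge\tfrac1{16}\|p(\lambda)-p(\mu)\|^2. \tag{4.8}$$

Let $h=|\lambda-\mu|$. The first coordinate contributes $10h^2$ to the integral. If $h\ge1/(4V)$, integration by parts bounds the other contribution by $Vrh\le4h^2$ in absolute value, and $|w(\lambda)-w(\mu)|\le4h$. This gives (4.8).

If $h<1/(4V)$, we may assume that $w$ does not vanish identically between $\mu$ and $\lambda$, so that $\cos Vu\ge1/4$ there. Let $W$ be the total rise of $w$ on this interval. The rising parts contribute at least $W^2/8$, and the falling parts at least $-h^2/2$. Since $|w(\lambda)-w(\mu)|\le W+h$, (4.8) follows again.

Now define
$$\psi(y)=\sup_{\mu\in\mathbb R}\Big\{\int_0^\mu\langle b,p'\rangle\,du+\langle b(\mu),y-p(\mu)\rangle+\tfrac1{16}\|y-p(\mu)\|^2\Big\}.$$
This function is finite, and $\psi-\frac1{16}\|\cdot\|^2$ is convex. By (4.8), the supremum for $y=p(\lambda)$ is attained at $\mu=\lambda$. Hence $p(\lambda)$ solves (2.1) for
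$$\Phi(x,y,\lambda)=\psi(y)-\psi(x)-\langle b(\lambda),y-x\rangle-\tfrac1{16}\|y-x\|^2.$$
This bifunction is admissible and $s$-smooth with $\delta,L,M$ independent of $V$, and the parameter enters through a potential. However, $w$ rises by $V^{-s}$ in time $V^{-s-1}$, and it rises on a subset of $[0,1]$ of measure comparable to $V^{-2}$. As $V\to\infty$, its Hölder seminorms of order greater than $s/(s+1)$ and its $W^{1,\ell}$ norms with $\ell>2$ are therefore unbounded on $[0,1]$.

## References

[1] S. Adly, R.T. Rockafellar, Sensitivity analysis of maximally monotone inclusions via the proto-differentiability of the resolvent operator, Math. Program. 189 (2021) 37–54.

[2] M. Ait Mansour, H. Riahi, Sensitivity analysis for abstract equilibrium problems, J. Math. Anal. Appl. 306 (2005) 684–691.

[3] L.Q. Anh, P.Q. Khanh, Uniqueness and Hölder continuity of the solution to multivalued equilibrium problems in metric spaces, J. Global Optim. 37 (2007) 449–465.

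[4] L.Q. Anh, A.Y. Kruger, N.H. Thao, On Hölder calmness of solution mappings in parametric equilibrium problems, TOP 22 (2014) 331–342.

[5] M. Bianchi, R. Pini, A note on stability for parametric equilibrium problems, Oper. Res. Lett. 31 (2003) 445–450.

[6] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[7] J. Bolte, E. Pauwels, A. Silveti-Falls, Differentiating nonsmooth solutions to parametric monotone inclusion problems, SIAM J. Optim. 34 (2024); arXiv:2212.07844.

[8] S. Dafermos, Sensitivity analysis in variational inequalities, Math. Oper. Res. 13 (1988) 421–434.

[9] G. Glaeser, Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963) 203–210.

[10] G.H. Hardy, Weierstrass's non-differentiable function, Trans. Amer. Math. Soc. 17 (1916) 301–325.

[11] N.J. Huang, H.Y. Lan, Y.J. Cho, Sensitivity analysis for nonlinear generalized mixed implicit equilibrium problems with non-monotone set-valued mappings, J. Comput. Appl. Math. 196 (2006) 608–618.

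[12] A.N. Kolmogorov, On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval, Amer. Math. Soc. Transl. Ser. 1, 2 (1962) 233–243.

[13] A. Kozhevnikov, Propriétés métriques des ensembles de niveau des applications différentiables sur les groupes de Carnot, Thesis, Université Paris-Sud, 2015.

[14] P. Milgrom, I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002) 583–601.

[15] A. Moudafi, Mixed equilibrium problems: sensitivity analysis and algorithmic aspect, Comput. Math. Appl. 44 (2002) 1099–1108.

[16] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383–396.
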